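# On the Global Optimality of Representation Learning with Train-Validation Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to learn a representation for few-shot prediction is to fit a ridge regression head on the training split of each task and descend the resulting validation loss. This objective is nonconvex even as a function of the kernel, and it has been open whether gradient methods reach its global minimum when tasks have few examples. We answer this question by bounding the optimality gap of second-order stationary points. For norm-bounded linear representations of width $k$ in dimension $d$, with arbitrary bounded inputs, the worst-case gap is zero if $k\ge d$ and $\Theta(k^{-2})$ otherwise. For Gaussian inputs it is zero at every width, and we list all stationary points. Perturbed gradient descent therefore learns a near-optimal representation from polynomially many tasks, with no warm start and as few as one training example per task. We also obtain guarantees for neural representations outside the linearized regime.

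## 1 Introduction

Few-shot learning often trains a representation on past tasks and fits only a linear head on each new one. The standard training procedure is bilevel. The inner level fits the head on the training split of a task, and the outer level updates the representation to lower the loss of that head on the validation split (Bertinetto et al., 2019; Lee et al., 2019; Raghu et al., 2020). With ridge regression as the inner solver, the head has a closed form, and the outer level is gradient descent on the *train-validation objective*.

The theory of this objective has focused on its global minimizers. Saunshi et al. (2021) prove that they recover the subspace shared by the tasks, assuming Gaussian inputs, infinitely many tasks, and zero ridge penalty. They do not show that any algorithm finds these minimizers. Convergence results are available when the head takes a single gradient step. Collins et al. (2022) require the true rank, an aligned initialization, and many examples per task. Yüksel et al. (2024) remove these requirements, but assume infinitely many tasks, isotropic task vectors, and Gaussian inputs. The basic question has remained open: *does gradient descent on the train-validation objective find an optimal representation from few-shot tasks?*

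We settle this question for the ridge head and linear representations, when the regression function of a task is independent of its inputs. The method comes from the analysis of model-agnostic meta-learning by Wang et al. (2020). They first establish a one-point inequality in function space. They then use stationarity to cancel the part of that inequality which the parameterization can represent, so that only an approximation error remains. In their setting, the function to be approximated is a ratio that depends on the stationary point and need not be bounded. We apply their argument in the space of kernels, where the target is one fixed kernel, the second moment of the task functions. The approximation error can then be bounded explicitly or shown to vanish.

**Challenge.** Three features of the objective stand in the way.

- The training error of ridge regression is convex in the kernel (Denevi et al., 2018), but the validation error is not.
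- With few examples, the Gram matrix inverted by the inner level does not concentrate, so it cannot be replaced by its mean.
- A narrow representation imposes a rank constraint, which can block the path to the optimal kernel.

**Contribution.** We prove the following for every number $n\ge1$ of training examples per task.

1. For arbitrary bounded inputs, whose distribution may vary across tasks, there are no spurious second-order stationary points at width $k\ge d$. Below that width the gap is $O(k^{-2})$, with no dependence on $d$. Both the threshold and the rate are sharp (Theorems 3.2 and 3.3).
2. For Gaussian inputs there are no spurious second-order stationary points at any width, for any task covariance (Theorem 4.2).
3. In both settings, perturbed gradient descent attains these guarantees in polynomial time from polynomially many tasks (Corollary 4.3).
4. For neural representations, we bound the gap by an approximation error, and we prove global convergence of noisy stochastic gradient descent in the mean-field scaling (Corollary 5.1 and Theorem 5.2).

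We know of no earlier global guarantee for optimizing a representation through this objective with a fixed number of examples per task. The results do not cover the one-step head, and the polynomials in item 3 are not optimized.

**Related Work.** Tripuraneni et al. (2021) and Thekumparampil et al. (2021) learn a shared subspace of known dimension by moment methods, joint least squares, or spectrally initialized alternating minimization. Their sample bounds are sharper than ours, but they concern other algorithms and isotropic inputs. Kim and Suzuki (2024) study the landscape of in-context feature learning with infinitely many examples per task. Stephenson et al. (2021) show that the cross-validation loss of a single dataset can have several local minima even in a scalar ridge parameter.

The closest antecedent of Proposition 2.2 is due to Jin et al. (2024). They differentiate the risk of generalized ridge regression along a curve of positive definite matrices to show that the true task covariance is optimal, and they estimate that covariance by moments. Related monotonicity properties are classical for proper scoring rules (Nau, 1985). We need a quantitative version, which is weak quasi-convexity in the sense of Hardt et al. (2018), and which holds for singular kernels.

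Our use of a nearly null direction of the factor follows the literature on low-rank semidefinite programming (Burer and Monteiro, 2005; Journée et al., 2010; Mei et al., 2017). Our counterexample borrows from Zhang (2022) the idea of placing the spurious point orthogonal to the truth. Theorem 4.2 is a few-shot counterpart of the classification of Baldi and Hornik (1989), and its proof reduces to the cost function of Brockett (1991). Theorem 5.2 adapts the log-Sobolev argument that Nitanda et al. (2022) and Chizat (2022) developed for convex functionals. Like Liu et al. (2024), it draws conclusions from approximate stationarity of a Markov chain without proving that the chain mixes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a vector or square matrix indexed by $0,\dots,n$, the subscript $+$ deletes the index $0$. Each result involves a scale parameter $\rho\ge1$. The letter $C$ denotes a quantity bounded by a fixed polynomial in $n$ and $\rho$, which may change from line to line.

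## 2 Background

This section defines the objective and gives the inequality on which all later results rest.

### 2.1 Train-Validation Objective

An *episode* is a random collection $(x_i,y_i)_{i=0}^n$ of examples from one task. Examples $1,\dots,n$ form the training split, and example $0$ is used for validation. The inputs may have any joint distribution. A representation $\phi:\mathcal X\to\mathbb R^k$ is evaluated by

$$
L(\phi)=\mathbb E\bigl[(y_0-\phi(x_0)^\top\widehat w)^2\bigr],\qquad 
\widehat w=\operatorname*{argmin}_{w\in\mathbb R^k}\ \sum_{i=1}^n\bigl(y_i-\phi(x_i)^\top w\bigr)^2+\|w\|^2. \tag{2.1}
$$

**Assumption 2.1 (Task Kernel).** There is a positive semidefinite kernel $g^*$ such that
$$\mathbb E[y_iy_j\mid x_0,\dots,x_n]=g^*(x_i,x_j)+\mathbf 1\{i=j\},\qquad 0\le i,j\le n.$$

The assumption holds if $y_i=f(x_i)+\xi_i$, where the random task function $f$ is independent of the inputs and the $\xi_i$ are independent centered noise variables of unit variance. In that case $g^*(x,x')=\mathbb E[f(x)f(x')]$. Any positive ridge penalty and any positive noise variance reduce to this normalization by rescaling $\phi$ and the labels.

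### 2.2 Functional Geometry

The objective depends on $\phi$ only through the kernel $g(x,x')=\phi(x)^\top\phi(x')$. Let $[g]$ be the Gram matrix of $g$ on $x_0,\dots,x_n$, and define
$$
A=[g]_++I,\quad \alpha=A^{-1}\bigl(g(x_i,x_0)\bigr)_{i=1}^n,\quad v=\begin{pmatrix}1\\-\alpha\end{pmatrix},\quad \Gamma=[g^*]+I,\quad r=(\Gamma v)_+ .
$$
The ridge prediction is $\alpha^\top y_+$. Hence (2.1) equals $\mathcal L(g)=\mathbb E[v^\top\Gamma v]$. We set $L^*=\mathcal L(g^*)$.

For a symmetric kernel $\Delta$, let $\|\Delta\|_{\mathcal E}^2=\mathbb E\|[\Delta]\|_F^2$. Let $\mathcal L'(g)[\Delta]$ and $\mathcal L''(g)[\Delta]$ be the expectations of the first and second derivatives of $v^\top\Gamma v$ along $g+t\Delta$ at $t=0$. Every kernel below is either bounded or bilinear in Gaussian inputs. Since $\|A^{-1}\|\le1$, dominated convergence justifies differentiating under the expectation in the parameters of $\phi$.

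**Proposition 2.2 (One-Point Monotonicity).** Under Assumption 2.1, every positive semidefinite kernel $g$ satisfies
$$
\mathcal L(g)-L^*=\mathbb E[r^\top\Gamma_+^{-1}r],\qquad \mathcal L'(g)[g-g^*]=2\,\mathbb E[r^\top A^{-1}r], \tag{2.2}
$$
$$
|\mathcal L'(g)[\Delta]|\le 2\,\mathbb E\bigl[\|\Gamma\|\|v\|^2\|[\Delta]\|\bigr],\qquad |\mathcal L''(g)[\Delta]|\le 6\,\mathbb E\bigl[\|\Gamma\|\|v\|^2\|[\Delta]\|^2\bigr], \tag{2.3}
$$
$$
\|\alpha\|^2\le g(x_0,x_0)/4,\qquad \alpha^\top A\alpha\le g(x_0,x_0). \tag{2.4}
$$
If moreover $g(x_i,x_i)\le\rho$ almost surely for all $i$, then every symmetric kernel $\bar g$ satisfies
$$
\mathcal L(g)-L^*\le(1+n\rho)\Bigl(\mathcal L'(g)[g-\bar g]+(1+\rho)\|\bar g-g^*\|_{\mathcal E}^2\Bigr). \tag{2.5}
$$

*Proof.* Deferred to §B.1.

By (2.2), moving toward $g^*$ is a descent direction at every suboptimal kernel, whatever the inputs. The proof also shows that $L^*$ is the least risk of any predictor that is linear in the labels. It is therefore the Bayes risk when $f$ and the noise are centered Gaussian.

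**Definition 2.3 (Second-Order Stationary Point).** For $\epsilon\in[0,1]$, a point $B$ is an $\epsilon$-SOSP of a function $F$ if $\|\nabla F(B)\|_F\le\epsilon$ and $\nabla^2F(B)\succeq-\sqrt\epsilon\, I$.

## 3 Linear Representations with General Inputs

We first study linear representations with no distributional assumption on the inputs beyond boundedness.

### 3.1 Problem Setup and Algorithm

In §3 and §4, the inputs lie in $\mathbb R^d$ and $\phi(x)=B^\top x$ with $B\in\mathbb R^{d\times k}$. Write $g_M(x,x')=x^\top Mx'$. We impose Assumption 2.1 with $g^*=g_S$ and $S\succeq0$. For tasks $f(x)=w^\top x$, this means $S=\mathbb E[ww^\top]$. The objective is $L(B)=\mathcal L(g_{BB^\top})$. Its infimum $L_k^*$ is at least $L^*$, with equality if $k\ge\operatorname{rank}S$.

The objective need not grow at infinity, so we allow a penalty that keeps the iterates bounded. Fix $\rho_0\ge\operatorname{tr}S$ and $\tau\in[0,1]$, and let
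$$
F(B)=L(B)+\omega(\|B\|_F^2),\qquad \omega(t)=\tau\max\{t-\rho_0,0\}^4 .
$$
The choice $\tau=0$ gives $L$ itself. In statements about a point $B$, we take any $\rho\ge\max\{1,\rho_0,\|B\|_F^2\}$.

Given $N$ independent episodes, let $\widehat L$ be the empirical version of (2.1), and let $\widehat F=\widehat L+\omega(\|\cdot\|_F^2)$ with $\tau=1$. The algorithm is the perturbed gradient descent of Jin et al. (2017) applied to $\widehat F$. It iterates $B\leftarrow B-\eta\nabla\widehat F(B)$ and occasionally adds a small random perturbation when the gradient is small.

### 3.2 Theoretical Results

**Assumption 3.1 (Bounded Inputs).** Almost surely, $\|x_i\|\le1$ for all $i$.

**Theorem 3.2 (Optimality Gap).** Under Assumption 3.1, every $\epsilon$-SOSP $B$ of $F$ satisfies
$$
L(B)-L^*\le \underbrace{C\sqrt\epsilon}_{\rm(i)}+\underbrace{C\,k^{-2}\,\mathbf 1\{k<d\}}_{\rm(ii)} .
$$
In particular, if $k\ge d$, every $0$-SOSP of $L$ is a global minimizer.

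*Proof.* Deferred to §A.1.

Term (i) is the optimization error, and term (ii) is the cost of limited width. The constant involves neither $d$, nor the rank of $S$, nor any condition number. The next result shows that term (ii) cannot be improved for fixed $n$ and $\rho\ge3$.

**Theorem 3.3 (Spurious Local Minimum).** For every $n\ge1$ there is $c_n>0$ with the following property. For all $1\le k<d$, some instance satisfying Assumption 3.1 with $\operatorname{rank}S=\operatorname{tr}S=1$ has a local minimizer $B$ of $L$ such that
$$
\|B\|_F^2\le3,\qquad B^\top S=0,\qquad L(B)-L_k^*\ge c_nk^{-2}.
$$
The same holds with Assumption 3.1 replaced by the condition that the inputs of each task are i.i.d. centered Gaussian with a task-dependent covariance.

*Proof.* Deferred to §A.2.

Thus width $d-1$ can fail even when one feature would suffice. The construction uses singular input distributions that vary across tasks. It does not determine the threshold for a common non-Gaussian input distribution.

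Assumption 2.1 cannot be dropped from Theorem 3.2. Take $n=d=1$. With probability $1/4$ let $x_0=x_1=1$ and $w=0$, and otherwise let $x_0=x_1=1/10$ and $w=\pm10$. Applying (2.2) to each case shows that, up to an additive constant,
$$
L(B)=\frac14\Bigl(\frac{t}{1+t}\Bigr)^2+\frac38\Bigl(\frac{100-t}{100+t}\Bigr)^2,\qquad t=\|B\|_F^2 .
$$
This function exceeds $0.36$ on $[0,1]$, is larger at $1$ than at $0$, and is below $1/4$ at $100$. So there is a spurious local minimum at every width.

## 4 Linear Representations with Gaussian Inputs

We now show that the width requirement disappears when all tasks share a Gaussian input distribution.

### 4.1 Problem Setup

**Assumption 4.1 (Gaussian Inputs).** The inputs $x_0,\dots,x_n$ are i.i.d. $N(0,I_d)$.

This includes the data models of Saunshi et al. (2021) and Yüksel et al. (2024), and it places no restriction on $S$. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$. For an orthogonal projection $P$ that commutes with $S$, define
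$$
K_P=\frac{SP}{1+\operatorname{tr}\bigl(S(I-P)\bigr)} .
$$
We call $P$ *leading* if its range is spanned by orthonormal eigenvectors for the $\min\{k,d\}$ largest eigenvalues of $S$.

### 4.2 Theoretical Results

**Theorem 4.2 (Landscape at Every Width).** Under Assumption 4.1, the following hold for all $n,k\ge1$.

(i) $\nabla L(B)=0$ if and only if $BB^\top=K_P$ for an orthogonal projection $P$ that commutes with $S$.

(ii) The $0$-SOSPs of $L$ are exactly its global minimizers. They are the matrices $B$ with $BB^\top=K_P$ for a leading $P$.

(iii) Every $\epsilon$-SOSP $B$ of $F$ satisfies $L(B)-L_k^*\le C(\epsilon^{1/4}+k\sqrt\epsilon)$.

*Proof.* Deferred to §A.3.

The stationary points do not depend on $n$, so a minimizer for one-shot episodes is optimal for every number of shots. If $k\ge\operatorname{rank}S$, every local minimizer has $BB^\top=S$. It spans the task subspace and discards the orthogonal complement. If $k$ is smaller, it keeps the top eigenspace and treats the remaining signal as noise. Part (iii) requires no eigengap. For inputs $N(0,\Sigma)$ with $\Sigma\succ0$, parts (i) and (ii) apply to $\Sigma^{1/2}B$ and $\Sigma^{1/2}S\Sigma^{1/2}$.

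**Corollary 4.3 (Polynomial Time and Finitely Many Tasks).** Let $\gamma,\delta\in(0,1)$, and suppose that $\mathbb E[y_i^8]\le\rho_0$ for all $i$. Assume one of the following.

- Assumption 3.1 holds and $k\ge\min\{d,\ \mathrm{poly}(n,\rho_0)/\sqrt\gamma\}$.
- Assumption 4.1 holds and $k$ is arbitrary.

There is a polynomial $\Pi$ in $(n,d,k,\rho_0,1/\gamma,1/\delta)$ such that the following is true for $N\ge\Pi$. From any $B_0$ with $\|B_0\|_F^2\le\rho_0$, suitably tuned perturbed gradient descent on $\widehat F$ returns, with probability at least $1-\delta$ and within $\Pi$ iterations, a matrix $B$ with $L(B)\le L_k^*+\gamma$.

*Proof.* Deferred to §A.4.

## 5 Neural Network Parameterization

We return to a general input space and a general task kernel. Throughout this section, Assumption 2.1 holds and $g^*(x,x)\le\rho$.

### 5.1 Deep Networks

Let $\phi(x)=B^\top\psi_\vartheta(x)$, where $\psi_\vartheta$ is a network of any depth with values in the unit ball of $\mathbb R^d$. We assume that $\psi_\vartheta(x)$ is twice continuously differentiable in $\vartheta$, with derivatives bounded uniformly in $x$ and locally uniformly in $\vartheta$. Let $g_{Q,\vartheta}(x,x')=\psi_\vartheta(x)^\top Q\psi_\vartheta(x')$. Define $F(B,\vartheta)$ and $\rho$ as in §3.1, now with any $\rho_0>0$.

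**Corollary 5.1 (Optimality Gap).** For every $R>0$, every $\epsilon$-SOSP $(B,\vartheta)$ of $F$ satisfies
$$
L(B,\vartheta)-L^*\le C\Bigl(\sqrt\epsilon+R\epsilon+k^{-2}\mathbf 1\{k<d\}+\inf_{Q,u}\bigl\|g^*-g_{Q,\vartheta}-u^\top\nabla_\vartheta\, g_{BB^\top,\vartheta}\bigr\|_{\mathcal E}^2\Bigr),
$$
where the infimum is over $Q\succeq0$ with $\operatorname{tr}Q\le\rho_0$ and over $\|u\|\le R$.

*Proof.* Deferred to §A.5.

The last term measures how well the hidden features and their tangent directions represent the task kernel. The hidden weights need not be close to their initialization.

### 5.2 Mean-Field Networks

Let $h(x;\theta)$ be a neuron that is twice continuously differentiable in $\theta\in\mathbb R^p$. Assume that $|h|$, $\|\nabla_\theta h\|$, and $\|\nabla_\theta^2h\|$ are at most $\sqrt\rho$. An example is $\tanh(\theta^\top x)$ with $\|x\|\le1$. For $\Theta=(\theta_1,\dots,\theta_m)$, let
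$$\phi(x)=m^{-1/2}\bigl(h(x;\theta_j)\bigr)_{j=1}^m .$$
Write $g_\theta(x,x')=h(x;\theta)h(x';\theta)$ and $g_\mu=\int g_\theta\,\mathrm d\mu(\theta)$.

We initialize the neurons independently from $\mu_0=N(0,I_p)$ and run
$$
\Theta\leftarrow\Theta-\eta\bigl(\beta m\nabla\widehat L(\Theta)+\Theta\bigr)+\sqrt{2\eta}\,\xi,\qquad \xi\sim N(0,I_{mp}), \tag{5.1}
$$
where each step computes $\widehat L$ on $N_b$ fresh episodes. The output $\bar\Theta$ is the iterate at a uniformly random time in $[0,T\eta]$, with the final stepsize shortened to reach that time.

**Theorem 5.2 (Global Convergence).** Suppose that $\mathbb E[y_i^4]\le\rho$ for all $i$. There is a $C$ such that, for $\beta\ge1$ and $0<\eta\le1/(C\beta)$,
$$
\mathbb E[L(\bar\Theta)]-L^*\le
\underbrace{C\inf_\mu\Bigl\{\|g_\mu-g^*\|_{\mathcal E}^2+\frac{\mathrm{KL}(\mu\|\mu_0)}{\beta}\Bigr\}}_{\rm(i)}
+\underbrace{\frac Cm}_{\rm(ii)}
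+\underbrace{e^{C\beta}\Bigl(\frac1{T\eta}+p\eta+\frac1{N_b}\Bigr)}_{\rm(iii)} .
$$

*Proof.* Deferred to §A.6.

Term (i) compares the algorithm with every distribution of neurons. It tends to zero as $\beta\to\infty$ when, for example, the tasks are finite sums $\sum_la_lh(\cdot;\theta_l^*)$ with $\mathbb E[aa^\top]$ diagonal of unit trace. To see this, take $\mu$ to be a Gaussian smoothing of $\sum_l\mathbb E[a_l^2]\delta_{\theta_l^*}$. Term (ii) is the cost of finite width. Term (iii) is the optimization error and does not depend on $m$. It is exponential in $\beta$, as in the convex mean-field theory, so Theorem 5.2 is not a polynomial-time guarantee.

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A. and Zhang, M. (2022). Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. arXiv:2202.05214.

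Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*.

Bertinetto, L., Henriques, J., Torr, P. and Vedaldi, A. (2019). Meta-learning with differentiable closed-form solvers. *ICLR*.

Brockett, R. (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications*.

Burer, S. and Monteiro, R. (2005). Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*.

Chizat, L. (2022). Mean-field Langevin dynamics: Exponential convergence and annealing. arXiv:2202.01009.

Collins, L., Mokhtari, A., Oh, S. and Shakkottai, S. (2022). MAML and ANIL provably learn representations. *ICML*.

Denevi, G., Ciliberto, C., Stamos, D. and Pontil, M. (2018). Incremental learning-to-learn with statistical guarantees. *UAI*.

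Hardt, M., Ma, T. and Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR*.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. and Jordan, M. (2017). How to escape saddle points efficiently. arXiv:1703.00887.

Jin, Y., Balasubramanian, K. and Paul, D. (2024). Meta-learning with generalized ridge regression: High-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720.

Journée, M., Bach, F., Absil, P.-A. and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*.

Kim, J. and Suzuki, T. (2024). Transformers learn nonlinear features in context: Nonconvex mean-field dynamics on the attention landscape. arXiv:2402.01258.

Lee, K., Maji, S., Ravichandran, A. and Soatto, S. (2019). Meta-learning with differentiable convex optimization. *CVPR*.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *FOCS*.

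Mei, S., Misiakiewicz, T., Montanari, A. and Oliveira, R. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.

Nau, R. (1985). Should scoring rules be "effective"? *Management Science*.

Nitanda, A., Wu, D. and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. arXiv:2201.10469.

Raghu, A., Raghu, M., Bengio, S. and Vinyals, O. (2020). Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. *ICLR*.

Saunshi, N., Gupta, A. and Hu, W. (2021). A representation learning perspective on the importance of train-validation splitting in meta-learning. arXiv:2106.15615.

Stephenson, W., Frangella, Z., Udell, M. and Broderick, T. (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. arXiv:2107.09194.

Thekumparampil, K., Jain, P., Netrapalli, P. and Oh, S. (2021). Statistically and computationally efficient linear meta-representation learning. *NeurIPS*.

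Tripuraneni, N., Jin, C. and Jordan, M. (2021). Provable meta-learning of linear representations. *ICML*.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2020). On the global optimality of model-agnostic meta-learning. *ICML*.

Yüksel, O. K., Boursier, E. and Flammarion, N. (2024). First-order ANIL provably learns representations despite overparametrization. *ICLR*.

Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

## A Proof of Main Result

For linear representations, $X$ is the matrix with rows $x_0^\top,\dots,x_n^\top$, and $X_+$ omits its first row. We write $K=BB^\top$ and abbreviate $\mathcal L(g_K)$ to $\mathcal L(K)$. Let $G$ be the symmetric matrix with $\langle G,M\rangle=\mathcal L'(g_K)[g_M]$ for all symmetric $M$. Then $\nabla L(B)=2GB$.

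### A.1 Proof of Theorem 3.2

The following lemma turns stationarity in $B$ into an inequality in kernel space.

**Lemma A.1 (Variational Inequality).** Let Assumption 3.1 or 4.1 hold, let $B$ be an $\epsilon$-SOSP of $F$, and let $\varsigma=\min_{\|z\|=1}\mathbb E\|XBz\|^2$. For every $Q\succeq0$ with $\operatorname{tr}Q\le\rho_0$,
$$
\mathcal L'(g_K)[g_K-g_Q]\le C\bigl(\sqrt\epsilon+\varsigma\,\mathbf 1\{k<d\}\bigr).
$$

*Proof.* Deferred to §B.2.

Let $\Sigma=\mathbb E[X^\top X]$, so that $\operatorname{tr}\Sigma\le n+1$. If $k<d$, then $\sqrt\varsigma$ is the least of the $k$ singular values of $\Sigma^{1/2}B$. Their sum is at most $\|\Sigma^{1/2}\|_F\|B\|_F$. Hence
$$
\varsigma\le(n+1)\rho/k^2. \tag{A.1}
$$
Apply Lemma A.1 with $Q=S$, and then (2.5) with $\bar g=g^*$. ∎

### A.2 Proof of Theorem 3.3

**The instance.** Let $e_0,\dots,e_k$ be distinct coordinate vectors of $\mathbb R^d$. The task vector is $\pm e_0$ and the noise is standard Gaussian, so $S=e_0e_0^\top$ and $L_k^*=L^*$. Set $m_1=e_1$ and $p_1=1/3$. For $2\le j\le k$, set $m_j=e_1+e_j$ and $p_j=1/(3k)$. A number $p_0\le1/3$ is chosen below.

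Independently of the task vector, each episode draws a vector $a$ as follows:

- $a=(e_0\pm m_j)/2$ with probability $p_j/2$ for each sign and each $1\le j\le k$;
- $a=e_0/2$ with probability $p_0$;
- $a=0$ otherwise.

The inputs are $x_i=\zeta_ia$. The $\zeta_i$ are i.i.d. uniform signs in the bounded version, and i.i.d. standard normal in the Gaussian version. Note that $\|a\|\le1$.

If $a\ne0$, then $a^\top Sa=1/4$. With $t=\|B^\top a\|^2$ and $q=\|\zeta_+\|^2$, we have $\alpha=t\zeta_0\zeta_+/(1+qt)$. By (2.2),
$$
L(B)-L^*=\mathbb E\bigl[\mathcal R(\|B^\top a\|^2)\mathbf 1\{a\neq0\}\bigr],\qquad 
\mathcal R(t)=\Bigl(t-\frac14\Bigr)^2\,\mathbb E\Bigl[\frac{q}{(1+q/4)(1+qt)^2}\Bigr].
$$
There are $\kappa_1,\kappa_2>0$, depending only on $n$, such that on $[0,1]$
$$\mathcal R(t)\ge\kappa_1(t-1/4)^2,\qquad \mathcal R(t)\ge\mathcal R(0)-\kappa_2t .$$
Choose $p_0=k^{-2}\min\{1/3,\kappa_1/(10\kappa_2)\}$.

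**The point.** Let $f_1,\dots,f_k$ be the standard basis of $\mathbb R^k$. Define the unit vectors $c_1=f_1$ and $c_j=\sqrt{1-1/k}\,f_1+f_j/\sqrt k$ for $j\ge2$. Define $B$ by $B^\top e_0=0$ and $B^\top m_j=c_j$, with all remaining rows zero. Then
$$\|B\|_F^2=1+(k-1)\bigl(2-2\sqrt{1-1/k}\bigr)\le3 .$$
Only $a=e_0/2$ contributes to the gap, so $L(B)-L^*=p_0\mathcal R(0)$. This has the claimed order.

**Local minimality.** For $b\in\mathbb R^k$ and $j\ge2$, we have $b_j^2/k\le2(c_j^\top b)^2+2b_1^2$. Summing over $j$ gives
$$
\frac{\|b\|^2}{k^2}\le3b_1^2+\frac2k\sum_{j\ge2}(c_j^\top b)^2\le9\sum_{j=1}^kp_j(c_j^\top b)^2 .
$$
For another matrix $B'$, put $b=B'^\top e_0$, $c_j'=B'^\top m_j$, and $t_j^\pm=\|b\pm c_j'\|^2/4$. If $B'$ is close enough to $B$, then $\|b\|\le1$, $t_j^\pm\le1$, and $\sum_{j\ge1}p_jc_j'c_j'^\top\succeq I/(10k^2)$. Since $t_j^+-t_j^-=b^\top c_j'$,
$$
\tfrac12\bigl(\mathcal R(t_j^+)+\mathcal R(t_j^-)\bigr)\ge\tfrac{\kappa_1}4(b^\top c_j')^2 .
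$$
It follows that
$$
L(B')-L(B)\ge\frac{\kappa_1\|b\|^2}{40k^2}-\frac{p_0\kappa_2\|b\|^2}{4}\ge0. \qquad∎
$$

### A.3 Proof of Theorem 4.2

**Step 1: Wide or nearly singular factors.** Let $\alpha^*$ be the value of $\alpha$ at $g^*$, and let $e=\alpha^*-\alpha=\Gamma_+^{-1}r$. By (2.4),
$$e^\top Ae\le2x_0^\top Kx_0+\|A\|\,x_0^\top Sx_0/2,$$
and the right side has expectation at most $C$. The Cauchy–Schwarz inequality and (2.2) give
$$
(L(B)-L^*)^2=\bigl(\mathbb E[r^\top e]\bigr)^2\le\mathbb E[r^\top A^{-1}r]\,\mathbb E[e^\top Ae]\le C\langle G,K-S\rangle. \tag{A.2}
$$
By (B.2) below and the Woodbury identity, $r=X_+(S-K)(I+X_+^\top X_+K)^{-1}x_0$. Since $x_0$ and $X_+$ are independent standard Gaussian, $r$ vanishes almost surely if and only if $K=S$. Together with (2.2) and (B.1), this shows
$$
\langle G,K-S\rangle\le0\iff K=S\iff G=0. \tag{A.3}
$$
In Lemma A.1 we now have $\varsigma=(n+1)\lambda_{\min}(B^\top B)$. Taking $Q=S$ yields the following fact.

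$(\star)$ Let $B$ be an $\epsilon$-SOSP of $F$, and suppose that $k\ge d$ or $\lambda_{\min}(B^\top B)\le\epsilon$. Then $L(B)-L^*\le C\epsilon^{1/4}$. If $\epsilon=0$, then $BB^\top=S$.

**Step 2: Restriction to a subspace.** Let $U\in\mathbb R^{d\times j}$ have orthonormal columns. Put
$$z_i=U^\top x_i,\qquad S_U=U^\top SU,\qquad \sigma_U^2=1+\operatorname{tr}S-\operatorname{tr}S_U .$$
The components of the inputs orthogonal to $U$ are independent of the $z_i$. Hence
$$
\mathbb E[y_iy_l\mid z_0,\dots,z_n]=z_i^\top S_Uz_l+\sigma_U^2\mathbf 1\{i=l\}. \tag{A.4}
$$
So the map $R\mapsto L(UR)/\sigma_U^2$ on $\mathbb R^{j\times k}$ is the objective of a $j$-dimensional Gaussian instance with task matrix $S_U/\sigma_U^2$. We call it the *restricted instance*. By (2.2),
$$
\Psi(U):=\min_{M\succeq0}\mathcal L(UMU^\top)\quad\text{is attained at}\quad M=S_U/\sigma_U^2 .
$$
The next lemma describes how the objective depends on $U$.

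**Lemma A.2 (Dependence on the Subspace).** For each diagonal $\Lambda\succeq0$ of size $j$, there are a scalar $V$ and a diagonal matrix $D$, depending only on $\Lambda$ and $n$, such that for all $U$,
$$
\mathcal L(U\Lambda U^\top)=(1+\operatorname{tr}S)(1+V)-\operatorname{tr}(DS_U),\qquad 
\frac{\Lambda}{2(1+\operatorname{tr}\Lambda)}\preceq D\preceq(1+\operatorname{tr}\Lambda)I .
$$

*Proof.* Deferred to §B.3.

Differentiate this identity along a curve of orthonormal frames with velocity $E$, where $U^\top E=0$. The result is $\langle GU\Lambda,E\rangle=-\langle SUD,E\rangle$, with $G$ evaluated at $U\Lambda U^\top$. Therefore
$$
(I-UU^\top)GU\Lambda=-YD,\qquad Y:=(I-UU^\top)SU. \tag{A.5}
$$

**Step 3: Stationary points.** The point $B=0$ is stationary and corresponds to $P=0$. Otherwise, take a compact singular value decomposition $B=U\Lambda^{1/2}O$ with $\Lambda\succ0$. Then $\nabla L(B)=0$ if and only if $U^\top GU=0$ and $(I-UU^\top)GU=0$.

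The matrix $U^\top GU/\sigma_U^2$ plays the role of $G$ in the restricted instance. By (A.3), the first condition is equivalent to $\Lambda=S_U/\sigma_U^2$. By (A.5) and $D\succ0$, the second is equivalent to $Y=0$, which says that $UU^\top$ commutes with $S$. Together they say that $BB^\top=K_{UU^\top}$.

Conversely, if $BB^\top=K_P$ for some $P$, then replacing $P$ by the projection onto the range of $SP$ leaves $K_P$ unchanged. That projection is $UU^\top$. This proves (i).

**Step 4: Global minimizers.** We show that $\mathcal L(K_P)=L_k^*$ for every leading $P$. If $k\ge d$, then $K_P=S$ and the claim follows from (2.2).

If $k<d$, write any $BB^\top$ as $U\Lambda U^\top$ with $U\in\mathbb R^{d\times k}$. Let $U^*$ consist of orthonormal eigenvectors of $S$ spanning the range of $P$, ordered so that their eigenvalues are ordered like the entries of $D$. As $D\succeq0$, von Neumann's trace inequality gives $\operatorname{tr}(DS_U)\le\operatorname{tr}(DS_{U^*})$. Hence
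$$
\mathcal L(U\Lambda U^\top)\ge\mathcal L(U^*\Lambda U^{*\top})\ge\Psi(U^*)=\mathcal L(K_P).
$$

**Step 5: The optimality gap.** Let $B$ be an $\epsilon$-SOSP of $F$. By $(\star)$, we may assume that $k<d$ and $B=U\Lambda^{1/2}O$, where $O$ is a $k\times k$ orthogonal matrix and $\lambda_{\min}(\Lambda)>\epsilon$.

The map $R\mapsto UR$ is an isometry, and $1\le\sigma_U^2\le1+\rho$. Thus $\Lambda^{1/2}O$ is an $\epsilon$-SOSP of $R\mapsto F(UR)/\sigma_U^2$. This is the penalized objective of the restricted instance, with $\tau/\sigma_U^2$ in place of $\tau$. Its dimension equals its width, so $(\star)$ gives
$$
L(B)-\Psi(U)\le C\epsilon^{1/4}. \tag{A.6}
$$

It remains to show that $U$ is nearly optimal. By (A.5), $(I-UU^\top)\nabla F(B)O^\top=-2YD\Lambda^{-1/2}$. The lower bound on $D$ then implies
$$
\|Y\|_F\le(1+\rho)\,\epsilon/\sqrt{\lambda_{\min}(\Lambda)}\le(1+\rho)\sqrt\epsilon. \tag{A.7}
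$$

Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $S_U$, and let $a$ be a unit eigenvector for $\mu_k$. For a unit vector $u$ with $U^\top u=0$, define
$$
U(t)=U+\bigl((\cos t-1)Ua+(\sin t)u\bigr)a^\top,\qquad B(t)=U(t)\Lambda^{1/2}O .
$$
The columns of $U(t)$ are orthonormal, so the penalty is constant along $B(t)$. At $t=0$, the second derivative of $S_{U(t)}$ is $2(u^\top Su-\mu_k)aa^\top$. Also, $\|\dot B\|_F^2=\|\ddot B\|_F^2=\bar\lambda$, where $\bar\lambda=a^\top\Lambda a>\epsilon$. By Lemma A.2,
$$
-2(a^\top Da)(u^\top Su-\mu_k)=\nabla^2F[\dot B,\dot B]+\langle\nabla F,\ddot B\rangle\ge-\sqrt\epsilon\,\bar\lambda-\epsilon\sqrt{\bar\lambda}\ge-2\sqrt\epsilon\,\bar\lambda .
$$
Since $a^\top Da\ge\bar\lambda/(2+2\rho)$, we obtain
$$
u^\top Su\le\mu_k+2(1+\rho)\sqrt\epsilon. \tag{A.8}
$$

Write $S$ in blocks according to the range of $U$ and its complement. By (A.8), for $i\le k$ the $i$-th eigenvalue of the block-diagonal part is at most $\mu_i+2(1+\rho)\sqrt\epsilon$. The off-diagonal part has norm $\|Y\|$. Interlacing, Weyl's inequality, and (A.7) yield
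$$
0\le s_i-\mu_i\le3(1+\rho)\sqrt\epsilon,\qquad 1\le i\le k. \tag{A.9}
$$

Let $\Lambda^*=\operatorname{diag}(s_1,\dots,s_k)/(1+\sum_{i>k}s_i)$, and let $D^*$ be the corresponding matrix in Lemma A.2. Choose an orthonormal basis $\widetilde U$ of the range of $U$ with $S_{\widetilde U}=\operatorname{diag}(\mu_1,\dots,\mu_k)$. By Step 4,
$$
\Psi(U)-L_k^*\le\mathcal L(\widetilde U\Lambda^*\widetilde U^\top)-L_k^*=\sum_{i=1}^kD^*_{ii}(s_i-\mu_i)\le3k(1+\rho)^2\sqrt\epsilon .
$$
Adding (A.6) proves (iii).

Finally, let $B$ be a $0$-SOSP of $L$. If $(\star)$ applies, then $BB^\top=S$, so $\operatorname{rank}S\le k$ and $S=K_P$ for any leading $P$. Otherwise, (A.7) and (A.9) show that $UU^\top$ is leading, and Step 3 gives $BB^\top=K_{UU^\top}$. Such points are global minimizers by Step 4, and every global minimizer is a $0$-SOSP. This proves (ii). ∎

### A.4 Proof of Corollary 4.3

Here "polynomial" refers to $(n,d,k,\rho_0,1/\gamma,1/\delta)$. Set
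$$M=1+\mathbb E\bigl[\|y\|^2(1+\rho_0\|x_0\|^2)\bigr],\qquad \rho=\rho_0+M+4,\qquad \mathcal B=\{B:\|B\|_F^2\le\rho\}.$$
The penalty ensures that $\{\widehat F\le M+4\}\subset\mathcal B$. The number $\rho$ is polynomial, and under Assumption 3.1 it is polynomial in $n$ and $\rho_0$ alone. By Theorems 3.2 and 4.2, there is an inverse polynomial $\epsilon\in(0,1]$ such that every $\epsilon$-SOSP of $F$ in $\mathcal B$ satisfies $L(B)\le L_k^*+\gamma$.

**Concentration.** The loss of one episode is $\widehat\ell(B)=(y_0-x_0^\top BB^\top X_+^\top A^{-1}y_+)^2$. Each derivative of order at most three, taken in unit directions, is a sum of boundedly many products. Each product contains the labels twice, together with boundedly many factors among the inputs, $B$, the directions, and $A^{-1}$. On $\mathcal B$, these derivatives are therefore bounded by
$$\Xi=c\,\rho^c\|y\|^2(1+\|X\|)^c$$
for an absolute constant $c$. By the Cauchy–Schwarz inequality, $\mathbb E[\Xi^2]$ is polynomial.

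The functions $\nabla\widehat\ell(B)[E]$ and $\nabla^2\widehat\ell(B)[E,E]$ are bounded by $\Xi$ and are $3\Xi$-Lipschitz in $(B,E)\in\mathcal B\times\{\|E\|_F\le1\}$. Apply Lemma C.2 together with the Markov and Chebyshev inequalities. Once $N$ exceeds a polynomial, the following hold with probability at least $1-\delta/2$.

- On $\mathcal B$, the gradients and Hessians of $\widehat F$ and $F$ differ by at most $\epsilon/2$ in norm.
- The empirical mean of $\Xi$ is at most $\mathbb E[\Xi]+1$.
- The empirical mean of $\|y\|^2(1+\rho_0\|x_0\|^2)$ is at most $M$. By (2.4), this implies $\widehat F(B_0)\le M$.

**Optimization.** Let $\chi$ be a smooth nondecreasing function that is the identity on $[0,M+3]$ and constant on $[M+4,\infty)$, with its first three derivatives bounded by an absolute constant. Then $\chi\circ\widehat F$ is constant outside $\mathcal B$. Its gradient and Hessian are globally $\ell$-Lipschitz for a polynomial $\ell\ge1$.

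Apply Lemma C.1 to $\chi\circ\widehat F$ with $\epsilon'=\epsilon/(4\ell)$ and failure probability $\delta/2$. All visited points have value at most $M+2$, so the run coincides with the run on $\widehat F$. Its output lies in $\mathcal B$ and satisfies $\|\nabla\widehat F\|_F\le\epsilon/4$ and $\nabla^2\widehat F\succeq-(\sqrt\epsilon/2)I$. It is thus an $\epsilon$-SOSP of $F$. ∎

### A.5 Proof of Corollary 5.1

With $\vartheta$ fixed, $B$ is an $\epsilon$-SOSP of $F(\cdot,\vartheta)$. In the bounded case, the proofs of Lemma A.1 and (A.1) use only that the rows of $X$ have norm at most one and that $\|\Gamma\|\le C$. They therefore apply to the matrix with rows $\psi_\vartheta(x_i)^\top$.

Let $g=g_{BB^\top,\vartheta}$ and $\bar g=g_{Q,\vartheta}+u^\top\nabla_\vartheta g$. Then
$$
\mathcal L'(g)[g-\bar g]=\mathcal L'(g)[g-g_{Q,\vartheta}]-u^\top\nabla_\vartheta F\le C\bigl(\sqrt\epsilon+k^{-2}\mathbf 1\{k<d\}\bigr)+R\epsilon .
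$$
Insert this into (2.5) and take the infimum over $Q$ and $u$. ∎

### A.6 Proof of Theorem 5.2

Let $\mathcal V(\Theta)=\beta mL(\Theta)+\|\Theta\|^2/2$ and $\pi\propto e^{-\mathcal V}$. Write $g=m^{-1}\sum_jg_{\theta_j}$ and $\mathrm{FI}(\nu\|\pi)=\mathbb E_\nu\|\nabla\log(\nu/\pi)\|^2$.

**Approximate stationarity.** Along a unit direction in $\Theta$, we have $|\dot g|\le2\rho/\sqrt m$ and $|\ddot g|\le4\rho/m$ pointwise. By (2.3) and (2.4), $\|\nabla^2L\|\le C/m$. So $\nabla\mathcal V$ is $C\beta$-Lipschitz.

By (B.1), the gradient of the episode loss $(v^\top y)^2$ has norm at most $C\|y\|^2/\sqrt m$. The stochastic gradient in (5.1) is thus unbiased for $\nabla\mathcal V$, with variance at most $C\beta^2m/N_b$. Also, $0\le L\le C$ gives $\mathrm{KL}(\mu_0^{\otimes m}\|\pi)\le C\beta m$.

Let $\nu_t$ be the law of the interpolated iterate at time $t$. It has a smooth positive density. By Lemma C.3,
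$$
\frac1{T\eta}\int_0^{T\eta}\frac{\mathrm{FI}(\nu_t\|\pi)}m\,\mathrm dt\le C\beta^2\Bigl(\frac1{T\eta}+p\eta+\frac1{N_b}\Bigr). \tag{A.10}
$$

**A variational inequality.** Fix $\nu=\nu_t$ and a distribution $\mu$ with $\mathrm{KL}(\mu\|\mu_0)<\infty$. Let $\nu_j$ and $\pi_j$ be the conditional laws of $\theta_j$ given the other neurons. Let $J_j(\theta)$ be the value of $mL$ when $\theta_j$ is replaced by $\theta$. Then $\pi_j=Z_j^{-1}e^{-\beta J_j}\mu_0$ for a normalizing constant $Z_j$.

Replacing one neuron changes the kernel by at most $2\rho/m$ pointwise. By (2.3), $J_j$ has oscillation at most $C$. Lemma C.4 gives
$$
\beta\,\mathbb E_{\nu_j}[J_j]+\log Z_j\le\mathrm{KL}(\nu_j\|\pi_j)\le e^{C\beta}\,\mathrm{FI}(\nu_j\|\pi_j).
$$
On the other hand,
$$0\le\mathrm{KL}(\mu\|\pi_j)=\beta\,\mathbb E_\mu[J_j]+\mathrm{KL}(\mu\|\mu_0)+\log Z_j .$$
Subtract these inequalities, average over $j$, and use $\sum_j\mathbb E_\nu[\mathrm{FI}(\nu_j\|\pi_j)]=\mathrm{FI}(\nu\|\pi)$. This gives
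$$
\frac1m\sum_j\mathbb E_\nu\bigl[J_j(\theta_j)-\mathbb E_\mu[J_j]\bigr]\le\frac1\beta\Bigl(\mathrm{KL}(\mu\|\mu_0)+e^{C\beta}\frac{\mathrm{FI}(\nu\|\pi)}m\Bigr). \tag{A.11}
$$

The segment from $g$ to $g+(g_\theta-g_{\theta_j})/m$ consists of positive semidefinite kernels bounded by $\rho$. Taylor's theorem and (2.3) give
$$
\mathcal L'(g)[g_{\theta_j}-g_\theta]\le J_j(\theta_j)-J_j(\theta)+C/m .
$$
Averaging over $j$, $\theta\sim\mu$, and $\Theta\sim\nu$ bounds $\mathbb E_\nu\bigl[\mathcal L'(g)[g-g_\mu]\bigr]$ by $C/m$ plus the right side of (A.11).

Now apply (2.5) with $\bar g=g_\mu$ and average over $t$ using (A.10). Absorbing polynomial factors into $e^{C\beta}$ and taking the infimum over $\mu$ proves the theorem. ∎

## B Proof of Auxiliary Result

### B.1 Proof of Proposition 2.2

Condition on the inputs. As a function of $\alpha$, the quantity $v^\top\Gamma v$ is quadratic with gradient $-2r$ and Hessian $2\Gamma_+$. It is minimized where $r=0$, which is the value of $\alpha$ at $g^*$. It exceeds its minimum by $r^\top\Gamma_+^{-1}r$. This is the first identity in (2.2).

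Differentiating $A\alpha=(g(x_i,x_0))_{i=1}^n$ along $g+t\Delta$ gives
$$
\dot\alpha=A^{-1}([\Delta]v)_+,\qquad \ddot\alpha=-2A^{-1}[\Delta]_+\dot\alpha,\qquad \mathcal L'(g)[\Delta]=-2\,\mathbb E[r^\top\dot\alpha]. \tag{B.1}
$$
Likewise, $\mathcal L''(g)[\Delta]=2\,\mathbb E[\dot\alpha^\top\Gamma_+\dot\alpha-r^\top\ddot\alpha]$. These formulas imply (2.3), because $\|A^{-1}\|\le1$ and $\|r\|\le\|\Gamma\|\|v\|$.

The definition of $\alpha$ says that $(([g]+I)v)_+=0$. Hence
$$
([g^*-g]v)_+=r. \tag{B.2}
$$
Inserting this into (B.1) gives the second identity in (2.2).

For (2.4), realize $[g]$ as the Gram matrix of vectors $\phi_0,\dots,\phi_n$, and let $\Phi$ have rows $\phi_1^\top,\dots,\phi_n^\top$. Then $\alpha=A^{-1}\Phi\phi_0$ and $A=\Phi\Phi^\top+I$. If $\sigma$ ranges over the singular values of $\Phi$, those of $A^{-1}\Phi$ are $\sigma/(1+\sigma^2)\le1/2$. The nonzero eigenvalues of $\Phi^\top A^{-1}\Phi$ are $\sigma^2/(1+\sigma^2)\le1$. Both bounds follow.

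Finally, let $b=([\bar g-g^*]v)_+$. By (B.1) and (B.2),
$$
\mathcal L'(g)[g-\bar g]=2\,\mathbb E[r^\top A^{-1}(r+b)]\ge\mathbb E[r^\top A^{-1}r]-\mathbb E\|b\|^2 .
$$
Here $\mathbb E\|b\|^2\le(1+\rho)\|\bar g-g^*\|_{\mathcal E}^2$ by (2.4). Also, $A\preceq(1+n\rho)I\preceq(1+n\rho)\Gamma_+$. Together with (2.2), this proves (2.5). ∎

### B.2 Proof of Lemma A.1

Let $\widetilde G=G+\omega'(\operatorname{tr}K)I$, so that $\nabla F=2\widetilde GB$. Let $-\kappa$ be the least eigenvalue of $\widetilde G$, with unit eigenvector $u$. The number $\omega'(\operatorname{tr}K)$ is nonnegative, and it vanishes unless $\operatorname{tr}K>\rho_0\ge\operatorname{tr}Q$. Therefore
$$
\langle G,K-Q\rangle\le\langle\widetilde G,K-Q\rangle\le\epsilon\sqrt\rho/2+\rho\max\{\kappa,0\}.
$$
If $\kappa\le\sqrt\epsilon$, we are done. Otherwise, $2\kappa\|B^\top u\|=\|u^\top\nabla F\|\le\epsilon$ gives $\|B^\top u\|^2\le\epsilon/4$.

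Take a unit vector $z\in\mathbb R^k$ attaining $\varsigma$. Set $b=Bz$ and $M=ub^\top+bu^\top$. Then $(B+tuz^\top)(B+tuz^\top)^\top=K+tM+t^2uu^\top$. The Hessian condition reads
$$
-\sqrt\epsilon\le-2\kappa+\mathcal L''(g_K)[g_M]+\omega''(\operatorname{tr}K)(\operatorname{tr}M)^2 .
$$
The last term is at most $12\rho^2\epsilon$, since $|\operatorname{tr}M|\le2\|B^\top u\|$. By (2.3),
$$
\mathcal L''(g_K)[g_M]\le24\,\mathbb E\bigl[\|\Gamma\|\,\|v\|^2\,\|Xu\|^2\,\|Xb\|^2\bigr]\le C\varsigma .
$$

To justify the second inequality, note that under Assumption 3.1 the first three factors are each at most $C$. Under Assumption 4.1, apply Hölder's inequality to the four factors, using $\|\Gamma\|\le1+\sum_ix_i^\top Sx_i$ and $\|v\|^2\le1+x_0^\top Kx_0/4$. Each factor is then controlled by the Gaussian moment bound $(\mathbb E[(x^\top Hx)^4])^{1/4}\le105^{1/4}\operatorname{tr}H$ for $H\succeq0$.

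Thus $\kappa\le C(\sqrt\epsilon+\varsigma)$. If $k\ge d$, then $\min_{\|z\|=1}\|Bz\|\le\|B^\top u\|$, so $\varsigma\le(n+1)\epsilon/4$ and this term is absorbed into $C\sqrt\epsilon$. ∎

### B.3 Proof of Lemma A.2

**The formula.** Let $Z=X_+U$, which is an $n\times j$ standard Gaussian matrix. Then $A=I+Z\Lambda Z^\top$ and $\alpha=W^\top z_0$, where $W=\Lambda Z^\top A^{-1}$. By (A.4),
$$
\mathcal L(U\Lambda U^\top)=\sigma_U^2(1+V)+\operatorname{tr}(MS_U),\qquad V=\mathbb E\|W\|_F^2,\quad M=\mathbb E\bigl[(I-WZ)^\top(I-WZ)\bigr].
$$
Flipping the sign of a column of $Z$ preserves its law and conjugates $WZ$ by the corresponding sign matrix. So $M$ is diagonal, and the claimed formula holds with $D=(1+V)I-M$. By (2.4), $V=\mathbb E\|\alpha\|^2\le\operatorname{tr}\Lambda/4$. This gives the upper bound on $D$.

**The lower bound.** Let $\lambda_l$ be the diagonal entries of $\Lambda$, let $Z_l$ be the columns of $Z$, and let $w_l^\top$ be the rows of $W$. Fix $i$, put $\chi=Z_i$, and condition on the other columns. Define
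$$
R=\Bigl(I+\sum_{l\ne i}\lambda_lZ_lZ_l^\top\Bigr)^{-1},\qquad q=\lambda_i\chi^\top R\chi,\qquad T=I-\frac{\lambda_iR\chi\chi^\top}{1+q}.
$$
The Sherman–Morrison formula gives $A^{-1}=TR$, and $\chi^\top T=\chi^\top/(1+q)$. Hence $1-w_i^\top\chi=1/(1+q)$. For $l\ne i$, we have $w_l=Tu_l$, where $u_l=\lambda_lRZ_l$ does not depend on $\chi$. In particular, $w_l^\top\chi=u_l^\top\chi/(1+q)$.

We claim that
$$
\mathbb E_\chi[T^\top T]\succeq\mathbb E_\chi\bigl[\chi\chi^\top/(1+q)^2\bigr]. \tag{B.3}
$$
In an eigenbasis of $R$, both sides are diagonal by sign symmetry. For each coordinate $a$, we have $T_{aa}\ge1-q/(1+q)=1/(1+q)$. Given the other coordinates, $(1+q)^{-2}$ is a nonincreasing function of $\chi_a^2$. Chebyshev's association inequality therefore gives
$$
\mathbb E_\chi\bigl[\chi_a^2(1+q)^{-2}\bigr]\le\mathbb E_\chi\bigl[(1+q)^{-2}\bigr]\le\mathbb E_\chi[T_{aa}^2]\le\mathbb E_\chi\bigl[(T^\top T)_{aa}\bigr],
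$$
which proves (B.3).

By (B.3), $\mathbb E\|w_l\|^2\ge\mathbb E[(w_l^\top\chi)^2]$ for $l\ne i$. Consequently,
$$
\begin{aligned}
D_{ii}&=1+\sum_l\mathbb E\|w_l\|^2-\mathbb E\bigl[(1+q)^{-2}\bigr]-\sum_{l\ne i}\mathbb E\bigl[(w_l^\top\chi)^2\bigr]\\
&\ge1-\mathbb E\bigl[(1+q)^{-2}\bigr]\ \ge\ \mathbb E\Bigl[\frac q{1+q}\Bigr]\ =\ \lambda_i\,\mathbb E[\chi^\top A^{-1}\chi].
\end{aligned}
$$
In the original coordinates, $|\chi_1|\le(A_{11}\,\chi^\top A^{-1}\chi)^{1/2}$. By the Cauchy–Schwarz inequality,
$$2/\pi=(\mathbb E|\chi_1|)^2\le(1+\operatorname{tr}\Lambda)\,\mathbb E[\chi^\top A^{-1}\chi].$$
Since $2/\pi>1/2$, the lower bound on $D$ follows. ∎

## C Auxiliary Lemma

We collect the published results used above.

**Lemma C.1 (Perturbed Gradient Descent; Jin et al., 2017, Theorem 3).** Let $f:\mathbb R^p\to[0,\infty)$ have $\ell$-Lipschitz gradient and Hessian, with $\ell\ge1$. Let $\epsilon'\in(0,1]$ and $\delta\in(0,1/2]$, and suppose that the initial value of $f$ is at most $M$, where $M\ge1$. With probability at least $1-\delta$, perturbed gradient descent returns a point with $\|\nabla f\|\le\epsilon'$ and $\nabla^2f\succeq-\sqrt{\ell\epsilon'}\,I$ within
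$$O\Bigl(\frac{\ell M}{\epsilon'^2}\log^4\frac{p\ell M}{\epsilon'^2\delta}\Bigr)$$
iterations. Every visited point has value at most $M+2$.

The last assertion follows from the definition of their Algorithm 2. Its gradient steps have stepsize at most $1/\ell$ and do not increase $f$. A perturbation has radius at most $\epsilon'/\ell$ and occurs only where $\|\nabla f\|\le\epsilon'$, so it increases $f$ by less than $2$. Another perturbation occurs only after $f$ has dropped below its value before the previous one.

**Lemma C.2 (Uniform Convergence; van der Vaart, 1998, Example 19.7 and Corollary 19.35).** Let $\{f_\theta\}$ be indexed by a subset of a ball of radius $R\ge1$ in $\mathbb R^p$. Suppose that $|f_\theta|\le\Xi$ and $|f_\theta-f_{\theta'}|\le\Xi\|\theta-\theta'\|$. For the empirical mean $\widehat{\mathbb E}$ over $N$ i.i.d. samples and an absolute constant $c$,
$$
\mathbb E\sup_\theta\bigl|\widehat{\mathbb E}f_\theta-\mathbb Ef_\theta\bigr|\le cR\sqrt{p\,\mathbb E[\Xi^2]/N}.
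$$

**Lemma C.3 (Langevin Stationarity; Balasubramanian et al., 2022, Theorem 7).** Let $\pi\propto e^{-\mathcal V}$ on $\mathbb R^p$, where $\mathcal V$ is twice continuously differentiable with $\ell$-Lipschitz gradient. Run Langevin Monte Carlo with stepsize $\eta<1/(14\ell)$, using independent unbiased gradient estimates of variance at most $\sigma^2$. The laws $\nu_t$ of the interpolated iterates satisfy
$$
\frac1{T\eta}\int_0^{T\eta}\mathrm{FI}(\nu_t\|\pi)\,\mathrm dt\le\frac{2\,\mathrm{KL}(\nu_0\|\pi)}{T\eta}+16\ell^2p\eta+8\sigma^2 .
$$

**Lemma C.4 (Perturbed Gaussian Log-Sobolev Inequality; Bakry et al., 2014, Propositions 5.1.6 and 5.5.1).** If $\pi\propto e^{-J}\mu_0$, where $\mu_0$ is standard Gaussian and $\sup J-\inf J\le a$, then $\mathrm{KL}(\nu\|\pi)\le\frac12e^a\,\mathrm{FI}(\nu\|\pi)$ for every distribution $\nu$.
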